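# Beyond mixing systems: a two-parameter characterization in representation insensitive immediate prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Cooman, Miranda and Quaeghebeur singled out the Imprecise Dirichlet-Multinomial Model (IDMM), among mixing predictive systems, by an iteration identity and by specificity. We remove the mixing assumption from their first characterization. For infinitely many observations, the non-vacuous predictive systems that are regularly exchangeable, representation insensitive and satisfy the iteration identity form exactly a two-parameter family. Its lower probability for an event seen $k$ times in $n$ trials is $(k-c)^+/((n-c)^++s)$, with $s>0$ and $c\ge0$, and the IDMM is the case $c=0$. The same classification holds for $N\ge4$ observations, provided that some prediction based on at most $N-3$ observations is non-vacuous. In the second characterization we weaken mixing to 2-monotonicity: for $N\geq3$, and if one observation does not make its repetition certain, we obtain exactly the members with $c<1$. We also answer the four existence questions left open by these authors, for every finite $N\ge3$.

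*Key words:* Immediate prediction, lower prevision, regular exchangeability, representation insensitivity, specificity, Imprecise Dirichlet-Multinomial Model, trimming.

## 1 Introduction

A subject has recorded the categories of $n$ items and wants to predict the category of the next one. He regards the order of the items as irrelevant. He also knows so little about their source that he does not want his predictions to depend on how the categories are named, split or pooled. Which rules can he use?

The standard answer is the Imprecise Dirichlet-Multinomial Model (IDMM) of Walley and Bernard [2,3]. It gives lower probability $k/(n+s)$ to a non-trivial event that has occurred $k$ times, where $s>0$ is fixed. De Cooman, Miranda and Quaeghebeur [1] formalized the subject's requirements as (regular) *exchangeability* and *representation insensitivity*, and asked how far they determine this rule. They studied *mixing* systems, which are convex combinations of the sample mean and the vacuous lower prevision. Within that class they characterized the IDMM twice: by an *iteration identity* that links consecutive predictions [1, Theorem 10], and by Bernard's [4] *specificity* [1, Theorem 11].

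The mixing assumption is strong. It fixes the form of every prediction and leaves one number free for each sample size. Whether any non-mixing system meets the subject's requirements is the first open question in [1]. The closest later work is that of De Cooman, De Bock and Diniz [5], who treat predictions about any number of future observations by means of sets of desirable gambles. They exhibit infinitely many representation insensitive and specific inference systems, built around the vacuous, IDMM and Haldane models. They also recover the immediate predictions of the IDMM as the most conservative ones under additional assessments. We know of no earlier classification of the solutions of the iteration identity outside the mixing class.

We give such a classification here, and it contains a second parameter. To price a gamble, the subject discards the $c$ observations that are most favorable to it, adds $s$ imaginary observations of the least favorable category, and takes the average. We call the result a *trimmed* system. Our main theorem says that every regularly exchangeable and representation insensitive system that satisfies the iteration identity is trimmed, provided it makes a non-vacuous prediction after at most $N-3$ of the $N$ observations. For $N=\infty$ this proviso excludes only the vacuous system. No assumption is made about the form of the predictions. The situation recalls precise predictive inference, where Johnson's postulate leads to Dirichlet priors [6] and related postulates admit an extra discount parameter [7].

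Section 2 fixes the terminology. Section 3 introduces the trimmed systems and shows that they are regularly exchangeable. The classification is in Section 4, and specificity is treated in Section 5. Section 6 gives examples that delimit these results and answers questions (i)–(iv) of [1]. All proofs are in the Appendix.

## 2 Predictive systems and their properties

### 2.1 Coherence, regular exchangeability and representation insensitivity

We work in the setting of [1], but also allow the total number of observations $N$ to be infinite. Restrictions such as $n\le N-3$ are then void.

Let $\mathcal X$ be a finite non-empty set of categories. A *gamble* is a map $f\colon\mathcal X\to\mathbb R$. A sample $x=(x_1,\dots,x_n)$ has a count vector $m=(m_z)_{z\in\mathcal X}$. We put $m_A=\sum_{z\in A}m_z$, and write $e_z$ for the count vector of a single observation of $z$. A *predictive system* specifies a lower prevision $\underline P_{\mathcal X}(f|m)$ for $f(X_{n+1})$, for all $\mathcal X$, all $f$ and all count vectors $m$ of size $n<N$. We usually omit the subscript.

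The system is *coherent* if each $\underline P(\cdot|m)$ is a lower envelope of expectations $p(f)=\sum_zp_zf(z)$; see [8]. The *credal set* $M(m)$ is then the compact convex set of all mass functions $p$ with $p(f)\ge\underline P(f|m)$ for every $f$. We call $p\in M(m)$ *optimal for $f$* if $p(f)=\underline P(f|m)$. The system is *vacuous at size $n$* if $\underline P(f|m)=\min f$ whenever $m$ has size $n$.

**Definition 1 (Regular exchangeability)** *A predictive system is* regularly exchangeable *if for each $\mathcal X$ there is a non-empty set of exchangeable laws for the $N$ observations, each giving positive probability to all samples of size less than $N$, such that every $\underline P(f|m)$ is the infimum of the corresponding conditional expectations of $f(X_{n+1})$.*

**Definition 2 (Representation insensitivity)** *A predictive system is* representation insensitive *if $\underline P(f|m)$ depends only on the range of $f$ and on how often each value of $f$ has been observed.*

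In a coherent and representation insensitive system, a non-empty proper subset $A$ of $\mathcal X$ has lower probability $\varphi(n,m_A)$, for a single *lower probability function* $\varphi$. This function is non-decreasing in its second argument, $\varphi(n,0)=0$, and the system is vacuous at size $0$ [1, Propositions 3 and 5].

The *mixing* systems are those with
$$\underline P(f|m)=\varepsilon_n\sum_{z}\frac{m_z}{n}f(z)+(1-\varepsilon_n)\min f\qquad(n\ge1),\tag{1}$$
where $\varepsilon_n\in[0,1]$, and which are vacuous at size $0$. The IDMM has $\varepsilon_n=n/(n+s)$.

### 2.2 The iteration identity and specificity

For a given $m$, let $Tf$ be the gamble $z\mapsto\underline P(f|m+e_z)$. It is the price the subject will put on $f$ after one more observation.

**Definition 3 (Iteration identity)** *A predictive system satisfies the* iteration identity *if*
$$\underline P(f|m)=\underline P(Tf|m)\tag{2}$$
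*for all $\mathcal X$, all $f$ and all $m$ of size $n\le N-2$.*

This is [1, Eq. (8)], imposed whenever both sides are defined. In a coherent and representation insensitive system, applying it to indicators gives
$$\varphi(n,k)=\varphi(n+1,k)+\varphi(n,k)\,[\varphi(n+1,k+1)-\varphi(n+1,k)]\tag{3}$$
for $0\le k\le n\le N-2$.

**Definition 4 (Specificity)** *A coherent and representation insensitive system is* specific *if $\varphi(n,1)>0$ for $1\le n<N$, and*
$$\underline P_{\mathcal X}\big(I_A[f-\mu]\,\big|\,m\big)=0\quad\text{for }\mu=\underline P_A\big(f|_A\,\big|\,m|_A\big),\tag{4}$$
*for all $\mathcal X$, $f$ and $m$, and all proper subsets $A$ of $\mathcal X$ with $m_A>0$.*

These are the requirements of [1, Theorem 11]. They say that conditioning on $X_{n+1}\in A$ has the same effect as forgetting all observations outside $A$.

Finally, we call a coherent system *2-monotone* if
$$\underline P\Big(\sum_j\lambda_jI_{A_j}\Big|m\Big)=\sum_j\lambda_j\underline P(I_{A_j}|m)$$
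for all nested sets $A_j$ and all $\lambda_j\ge0$. This is equivalent to the usual definition [9]. All mixing systems are 2-monotone.

## 3 Trimmed predictive systems

**Definition 5 (Trimmed system)** *Let $s>0$ and $c\ge0$, and put $\omega_k=\min\{1,(k-c)^+\}$. Let $y_1\ge\dots\ge y_n$ be the observed values $f(x_1),\dots,f(x_n)$ in decreasing order. The* trimmed system *with parameters $(s,c)$ is given by*
$$\underline P(f|m)=\frac{s\min f+\sum_{k=1}^n\omega_ky_k}{s+(n-c)^+}.\tag{5}$$

Its lower probability function is
$$\varphi(n,k)=\frac{(k-c)^+}{(n-c)^++s}.\tag{6}$$
An event therefore has to occur more than $c$ times before the subject will bet on it. For $c=0$ we recover the IDMM. For a fixed sample of size $n>c$, Eq. (6) is a vertical barrier model, in the sense of Corsato, Pelessoni and Vicig [10], around the empirical distribution. For $s=c=1$ it gives the bound $(k-1)^+/n$, which also occurs for single categories in Coolen and Augustin's nonparametric predictive inference [11]. The point of the next theorem is that these models, taken over all samples, come from one set of exchangeable laws.

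**Theorem 1** *For every $N\le\infty$, $s>0$ and $c\ge0$, the trimmed system is regularly exchangeable, representation insensitive and 2-monotone, and it satisfies the iteration identity. If $c<1$, it is also specific.*

Discarding observations corresponds formally to a Dirichlet prior with some negative parameters $\alpha_z$. Such a prior is improper. We use instead the proper densities proportional to
$$\min\Big\{\prod_z\theta_z^{\alpha_z},\ R\,\big(\min_z\theta_z\big)^s\big(\max_z\theta_z\big)^{-c}\Big\}\prod_z\theta_z^{-1},\qquad R>0.\tag{7}$$
This truncation respects the bound (5) for all samples at once, whatever the value of $R$.

## 4 Which predictive systems satisfy the iteration identity?

Our main result is a converse to Theorem 1.

**Theorem 2 (Classification)** *Let $4\le N\le\infty$, and consider a predictive system that is non-vacuous at some size $n\le N-3$. The following are equivalent:*

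1. *it is regularly exchangeable and representation insensitive, and satisfies the iteration identity;*
2. *it is the trimmed system for some $s>0$ and $c\ge0$.*

*In that case, if $r$ is the first size at which the system is non-vacuous, then $r-1\le c<r$ and*
$$\frac1{r-c}=\frac1{\varphi(r+1,r)}-\frac1{\varphi(r,r)},\qquad s=(r-c)\Big(\frac1{\varphi(r,r)}-1\Big).\tag{8}$$

For $N=\infty$, the trimmed systems and the vacuous system are thus the only ones with the properties in statement 1. Two lower probabilities determine the predictions for all gambles, samples and category sets, and 2-monotonicity is part of the conclusion.

The proof rests on the following observation. Under exchangeability, a model that is optimal for $f$ yields a reversible transition matrix between the next two observations. The iteration identity forces this model to be optimal for $Tf$ as well, and to remain optimal for $f$ after the next observation. Together with the symmetry between observations, this makes the lower prevision of certain three-valued gambles affine in their middle value. From there we can compare two orders of observation, as in Johnson's argument [6].

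One further equation now isolates the IDMM.

**Corollary 3** *For $4\le N\le\infty$, the IDMM systems with $s>0$ are the only regularly exchangeable and representation insensitive systems that satisfy the iteration identity and $\varphi(2,2)=2\varphi(2,1)>0$.*

A non-vacuous mixing system that satisfies (2) has $\varepsilon_2>0$ [1, Section 5.2], so it meets the last condition. For $N\ge4$, Corollary 3 therefore contains the uniqueness statement of [1, Theorem 10].

## 5 Specific predictive systems

Specificity can be analyzed without exchangeability. The specific systems are envelopes of IDMMs in which the observations carry unequal weights.

**Proposition 4** *Let $2\le N\le\infty$. A predictive system is coherent, representation insensitive and specific if and only if it is vacuous at size $0$ and, for $n\ge1$,*
$$\underline P(f|m)=\inf_{w\in W}\frac{w_0\min f+\sum_{i=1}^nw_if(x_i)}{w_0+\sum_{i=1}^nw_i}.\tag{9}$$
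*Here $W$ is a non-empty set of sequences $(w_i)_{0\le i<N}$, with $w_0\ge0$ and $w_i>0$ for $i\ge1$, that is closed under transpositions of positive indices and satisfies $\sup_{w\in W}w_i/w_1<\infty$ for each $i$.*

**Theorem 5 (Specificity)** *Let $3\le N\le\infty$, and consider a coherent, representation insensitive and specific system with $\varphi(1,1)<1$.*

1. *It is 2-monotone if and only if it is a trimmed system with $0\le c<1$.*
2. *It is the IDMM with parameter $s$ if and only if $\varphi(n,1)=1/(n+s)$ for $1\le n<N$.*

A mixing system has $\varphi(2,2)=2\varphi(2,1)$, which forces $c=0$ in statement 1. This recovers [1, Theorem 11], where the condition $\varphi(1,1)<1$ corresponds to $s>0$. Statement 2 complements [1, Theorem 9], by which the IDMM is the *most conservative* coherent and representation insensitive system with these values of $\varphi(n,1)$. Under specificity it is the *only* one.

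Theorems 1, 2 and 5 together show that two quite different sets of requirements lead to the same systems.

**Corollary 6** *Let $4\le N\le\infty$. A coherent and representation insensitive system with $0<\varphi(1,1)<1$ is specific and 2-monotone if and only if it is regularly exchangeable and satisfies the iteration identity.*

## 6 Can the assumptions be dropped?

The next examples show that 2-monotonicity does not follow from specificity and regular exchangeability, that the classification fails for $N=3$, and that the iteration identity is needed even for mixing systems.

**Proposition 7** *There are regularly exchangeable and representation insensitive systems with $\varphi(1,1)>0$ of each of the following kinds.*

1. *For $3\le N\le\infty$, a specific system that is not 2-monotone. For $3\le N<\infty$, two different specific systems with the same lower probability function.*
2. *For $N=3$, a system that satisfies the iteration identity and is not trimmed.*
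3. *For $3\le N<\infty$, a mixing system that does not satisfy the iteration identity.*

Questions (i)–(iv) in [1, Section 6] ask for regularly exchangeable and representation insensitive systems with various properties. For every finite $N\ge3$, all of them have positive answers.

- Questions (i) and (iv) ask for non-mixing systems, and for specific non-mixing systems. The trimmed systems with $0<c<1$ are examples, also for $N=\infty$.
- Question (ii) has three parts. The values $\varphi(n,1)$ do not determine a system, since they vanish for all $c\ge1$. The whole function $\varphi$ does not determine it either, by Proposition 7.1. And $\varphi$ need not be additive, by Eq. (6).
- Question (iii) asks for mixing systems that are not of the IDMM type. Proposition 7.3 provides them.

## 7 Conclusions

Regular exchangeability, representation insensitivity and the iteration identity leave exactly two parameters free, provided that learning starts within the first $N-3$ observations. One is the familiar parameter of the IDMM. The other is an amount of trimming, which the mixing assumption sets to zero.

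Some questions remain. For finite $N$, we have not classified the systems that are vacuous at all sizes up to $N-3$. We do not know exactly which of the systems in Proposition 4 are regularly exchangeable. And our results concern immediate prediction only: we do not claim that the trimmed systems extend to inference systems satisfying the stronger invariance requirements of [5].

## Appendix: Proofs of main results

We write $t^{[k]}$ for a list of $k$ copies of $t$. In a coherent and representation insensitive system, and for $y\in[0,\infty)^n$, let $L_n(y)$ be the lower prevision of the gamble $(0,y_1,\dots,y_n)$ on $\{0,\dots,n\}$, given the sample $(1,\dots,n)$.

The function $L_n$ is symmetric, continuous, non-decreasing, super-additive and positively homogeneous, and $\varphi(n,k)=L_n(1^{[k]},0^{[n-k]})$. By symmetry and concavity, *replacing some of its arguments by their mean cannot decrease $L_n$*. In particular
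$$\varphi(n,k)\le\frac k\ell\,\varphi(n,\ell)\qquad(0\le k<\ell\le n).\tag{10}$$
For $y_1\ge\dots\ge y_n\ge y_{n+1}=0$, super-additivity gives
$$L_n(y)\ge\sum_{k=1}^n(y_k-y_{k+1})\varphi(n,k),\tag{11}$$
with equality if the system is 2-monotone.

**Lemma 8** *In a coherent and representation insensitive system,*
$$\underline P(f|m)=\min f+L_n\big(f(x_1)-\min f,\dots,f(x_n)-\min f\big).\tag{12}$$
*In particular, the system is vacuous at size $n$ if and only if $\varphi(n,n)=0$.*

**Proof** We may assume that $\min f=0$. Put $y_i=f(x_i)$. For $u\ge0$, let $G(u)$ be the lower prevision of the gamble $(0,y,u)$ on $\{0,\dots,n+1\}$, given $(1,\dots,n)$. Representation insensitivity gives $G(0)=G(y_i)=L_n(y)$. As $G$ is concave and non-decreasing, it is constant if some $y_i>0$. Otherwise $G(u)=u\varphi(n,0)=0$, so it is again constant.

Now consider the gamble $(0,y,f)$ on the disjoint union of $\{0,\dots,n\}$ and $\mathcal X$, given $(1,\dots,n)$. It has the same range and observed values as $f$. By monotonicity, its lower prevision lies between $G(0)$ and $G(\max f)$. This proves (12). The last claim follows from $0\le L_n(y)\le\varphi(n,n)\max_iy_i$. □

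**Proof of Theorem 1** Representation insensitivity is clear from (5). Put $\tau=s-c$.

*Coherence and 2-monotonicity.* For $n\le c$ the system is vacuous. We claim that for $n\ge c$, Eq. (5) is the lower envelope of
$$M(m)=\Big\{p:\ p(A)\ge\frac{m_A-c}{n+\tau}\text{ for all }A\subseteq\mathcal X\Big\}.\tag{13}$$
Take $\min f=0$ and $y_{n+1}=0$. Then $f\ge\sum_k(y_k-y_{k+1})I_{\{f\ge y_k\}}$. Every $p$ in (13) gives $\{f\ge y_k\}$ probability at least $(k-c)^+/(n+\tau)$, so $p(f)$ is at least (5). To attain this value, put mass $\omega_k/(n+\tau)$ on the category of the observation that yields $y_k$, for each $k$, and add mass $s/(n+\tau)$ at a minimizer of $f$. This mass function lies in (13), because $\omega_k\le1$ and $\sum_{k\le n}(1-\omega_k)=c$. This proves the claim.

Since $s>0$ and any category can be the minimizer, $M(m)$ contains a strictly positive mass function. By convexity, such mass functions are dense in it. Indicators of nested sets share a minimizer and a decreasing ordering of the observations, so (5) is 2-monotone.

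*The iteration identity.* The function (6) satisfies (3). Indeed, both sides vanish for $k\le c$, and for $k>c$ the equation reads
$$\frac{k-c}{n+\tau}=\frac{k-c}{n+1+\tau}\Big(1+\frac1{n+\tau}\Big).$$
Write $f=\min f+\sum_j\lambda_jI_{A_j}$, with nested non-empty proper subsets $A_j$ and $\lambda_j>0$, and put $k_j=m_{A_j}$. By 2-monotonicity,
$$Tf=\min f+\sum_j\lambda_j\Big(\varphi(n+1,k_j)+[\varphi(n+1,k_j+1)-\varphi(n+1,k_j)]I_{A_j}\Big).$$
Using 2-monotonicity again, together with (3), gives (2).

*Regular exchangeability.* Let $d=|\mathcal X|\ge2$, the case $d=1$ being trivial. A prior on the open simplex defines an infinite exchangeable sequence in which every sample has positive probability. Call the prior *admissible* if its predictive mass function belongs to $M(m)$ for every $m$. It suffices to show, for each $m^0$ of size $n_0$, that the predictive mass functions of admissible priors are dense in $M(m^0)$.

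The function (6) is non-increasing in $c$. Replacing $c$ by $\min\{c,n_0\}$ therefore shrinks all credal sets, while it leaves $M(m^0)$ unchanged. So we may assume that $n_0\ge c$.

Take a strictly positive $p\in M(m^0)$ and put $\alpha=(n_0+\tau)p-m^0$. Then $\sum_z\alpha_z=\tau$, and $\sum_{z\in A}\alpha_z\ge-c$ for all $A$. Let $u_R(\theta)$ be the minimum in (7), let $H(d\theta)=\prod_z\theta_z^{-1}d\theta$, and write $\theta^m=\prod_z\theta_z^{m_z}$. Since $0<u_R\le Rd^c\prod_z\theta_z^{s/d}$, the measure $u_R\,dH$ can be normalized to a prior.

To see that this prior is admissible, we use a finite-difference form of the integration by parts familiar from conjugate priors [12]. Fix $A$ and $t\ge0$, and put
$$\theta_A=\sum_{z\in A}\theta_z,\qquad Z_t=1+(e^t-1)\theta_A,\qquad\tilde\theta_z=e^{tI_A(z)}\theta_z/Z_t.$$
In log-odds coordinates, $H$ is Lebesgue measure and $\theta\mapsto\tilde\theta$ is a translation, so this map preserves $H$. It multiplies each of the two terms in the minimum $u_R$ by at least $e^{-ct}Z_t^{-\tau}$. Hence, for any $m$ of size $n$,
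$$\int\theta^mu_R\,dH=\int\tilde\theta^{\,m}u_R(\tilde\theta)\,dH\ge e^{t(m_A-c)}\int Z_t^{-(n+\tau)}\theta^mu_R\,dH.$$
There is equality at $t=0$, so the right derivative of the last expression at $0$ is non-positive. This says that $(n+\tau)E[\theta_A|m]\ge m_A-c$. By (13), the prior is admissible.

As $R\to\infty$, $\theta^{m^0}u_R$ increases to $\theta^{(n_0+\tau)p}$. By monotone convergence, the predictive mass function at $m^0$ tends to the mean of the Dirichlet distribution with parameter $(n_0+\tau)p$, which is $p$.

*Specificity.* Let $c<1$. Let $W$ consist of the sequences with $w_0=s$, one other entry equal to $1-c$, and all remaining entries equal to $1$. The weighted mean in (9) is smallest when the reduced weight falls on the largest observed value, so (9) coincides with (5). Now apply Proposition 4, whose proof below is independent of this one. (For $N=1$ there is nothing to prove.) □

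The proof of Theorem 2 needs three lemmas. Call a coherent system *reversible* if, for every $m$ of size at most $N-2$ and every $p\in M(m)$, there are $p^z\in M(m+e_z)$, $z\in\mathcal X$, such that
$$p_z\,p^z_w=p_w\,p^w_z\qquad\text{for all }z,w\in\mathcal X.\tag{14}$$

**Lemma 9** *Regularly exchangeable systems are reversible. Moreover, suppose that a reversible system satisfies (2), and let $p$ and $p^z$ be as in (14). If $p$ is optimal for $f$, then*

1. *$p$ is optimal for $Tf$;*
2. *$p^z$ is optimal for $f$ at $m+e_z$ whenever $p_z>0$.*

**Proof** Consider the symmetric probability mass functions $J$ on $\mathcal X^2$ such that $\sum_wJ_{zw}[f(w)-\underline P(f|m+e_z)]\ge0$ for all $z$ and $f$. They form a compact convex set, and so do their marginals. For each law in Definition 1, the conditional law of $(X_{n+1},X_{n+2})$ is such a $J$. So the set of marginals contains the closed convex hull of the predictive mass functions of these laws, which is $M(m)$. Given $J$ with marginal $p$, put $p^z_w=J_{zw}/p_z$ if $p_z>0$, and choose any $p^z\in M(m+e_z)$ otherwise. This proves reversibility.

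In any reversible system, (14) gives
$$p(f)=\sum_zp_z\,p^z(f)\ge p(Tf)\ge\underline P(Tf|m).\tag{15}$$
If $p$ is optimal for $f$ and (2) holds, then both inequalities are equalities. This proves statements 1 and 2. □

For $t\in[0,1]$, let $f_t$ be the gamble $(0,t,1)$ on $\{0,1,2\}$. Thus $f_0=I_{\{2\}}$ and $f_1=I_{\{1,2\}}$. The next lemma is the central step.

**Lemma 10** *Consider a reversible and representation insensitive system that satisfies (2). Let $0\le a<n\le N-2$ and $m=(n-a-1,1,a)$. Then some $p\in M(m)$ is optimal for both $f_0$ and $f_1$.*

**Proof** It suffices to show that the concave function $F(t)=\underline P(f_t|m)$ is affine on $[0,1]$, for then any $p$ that is optimal for $f_{1/2}$ will do. We may assume that $F(1)=\varphi(n,a+1)>0$, since otherwise $F=0$.

If $p$ is optimal for $f_t$, then $u\mapsto p(f_u)=p_2+p_1u$ is an affine majorant of $F$ that touches it at $t$. Averaging gives $F(t)\le\frac{a+t}{a+1}F(1)<F(1)$ for $t<1$, so in that case $p_1>0$.

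Define the symmetric concave function
$$\Lambda(u,v)=L_{n+1}\big(1^{[a]},u,v,0^{[n-a-1]}\big)\quad\text{on }[0,1]^2,$$
and put $\delta(t)=\Lambda(t,t)=\underline P(f_t|m+e_1)$. Then $Tf_t=(\Lambda(t,0),\Lambda(t,t),\Lambda(t,1))$. Let $E$ be the set of $t\in(0,1)$ that have no neighborhood on which $F$ is affine. We must show that $E$ is empty.

*Step 1: if $t\in E$, then $\Lambda(t,\cdot)$ is affine.* Suppose it is not. Being concave and non-decreasing, it then satisfies $\Lambda(t,1)>\Lambda(t,0)$ and lies strictly above its chord on $(0,1)$. So
$$\psi(u)=\frac{\Lambda(u,u)-\Lambda(u,0)}{\Lambda(u,1)-\Lambda(u,0)}\in[0,1]$$
is defined and continuous near $t$, and $\psi(t)>t$. Choose $u<t$ with $\psi(u)>t$. The gamble $Tf_u$ is a constant plus a positive multiple of $f_{\psi(u)}$. By Lemma 9.1, a $p$ that is optimal for $f_u$ is also optimal for $f_{\psi(u)}$. Hence $F$ is affine on $[u,\psi(u)]$, which contradicts $t\in E$.

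*Step 2: $\delta$ is affine.* Let $t\in(0,1)$. If $t\notin E$, then a $p$ that is optimal for $f_t$ is optimal for all $f_u$ with $u$ near $t$. Since $p_1>0$, Lemma 9.2 gives $\delta(u)=p^1(f_u)$ for these $u$. So $\delta$ is affine near $t$.

If $t\in E$, then symmetry and concavity give
$$\delta\Big(\frac{t+u}2\Big)\ge\frac{\Lambda(t,u)+\Lambda(u,t)}2=\Lambda(t,u),$$
with equality at $u=t$. By Step 1, the concave function $\delta$ thus has an affine minorant near $t$ that touches it at $t$. The two must then coincide near $t$.

So $\delta$ is locally affine on $(0,1)$, and by continuity affine on $[0,1]$. Write $\delta(t)=b_2+2\beta t$ and $b_0=1-b_2-2\beta$, so that $b_0,b_2\ge0$. Eq. (3) gives $\varphi(n+1,a+2)\ge\varphi(n,a+1)>0$. By (10), $2\beta=\varphi(n+1,a+2)-\varphi(n+1,a)$ therefore lies in $(0,1]$.

*Step 3: $E$ is empty.* Suppose that $t^*\in E$. Averaging gives
$$\Lambda(u,v)\le\delta\Big(\frac{u+v}2\Big)=b_2+\beta(u+v).$$
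The set where equality holds is convex and contains the diagonal. It also contains $\{t^*\}\times[0,1]$, since both sides are affine on that segment and agree at its interior point $(t^*,t^*)$. Consequently
$$\Lambda(t,0)=b_2+\beta t\quad(t\le t^*),\qquad\Lambda(t,1)=b_2+\beta+\beta t\quad(t\ge t^*).\tag{16}$$
Moreover $Tf_{t^*}=b_2+\beta t^*+\beta f_{t^*}$. So (2) gives $F(t^*)=G(t^*)$, where
$$G(t)=\frac{b_2+\beta t}{1-\beta},\qquad1-G(t)=\frac{b_0+\beta(1-t)}{1-\beta}.$$
Both expressions are positive on $(0,1)$.

For each $t\in(0,1)$, choose a $p$ that is optimal for $f_t$, and put $\lambda_t=(1-\beta)p_1/\beta$. By Lemma 9.2, $u\mapsto p^1(f_u)$ is an affine majorant of $\delta$ that touches it at $t$. Hence $p^1=(b_0,2\beta,b_2)$.

Let $t>t^*$. By Lemma 9.2 and (16), either $p_2=0$ or $p^2_1=\beta$. In both cases (14) gives $p_2\beta=p_1b_2$, so $p(f_u)=\lambda_tG(u)$ for all $u$. For $t,u\in(t^*,1)$ we obtain
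$$\lambda_tG(u)\ge F(u)=\lambda_uG(u).$$
Interchanging $t$ and $u$ shows that $\lambda_t$ is constant on $(t^*,1)$. By continuity at $t^*$ the constant is $1$, so $F=G$ on $[t^*,1]$.

Let $t<t^*$. In the same way $p_0\beta=p_1b_0$, so $1-p(f_u)=\lambda_t(1-G(u))$. For $t,u\in(0,t^*)$ we obtain
$$\lambda_t(1-G(u))\le1-F(u)=\lambda_u(1-G(u)).$$
Again $\lambda_t$ is constant and equal to $1$, so $F=G$ on $[0,t^*]$. Thus $F$ is affine, which contradicts $t^*\in E$. □

**Lemma 11** *Consider a coherent and representation insensitive system that satisfies (3). Suppose that $1\le r\le N-2$, $\varphi(r,r)<1$ and $\varphi(r+1,r)>0$.*

1. *We have $0<\varphi(n,k)<1$ for $r\le k\le n<N$.*
2. *Suppose also that for $r\le n\le N-2$, the ratio $\kappa_n=\varphi(n+1,k)/\varphi(n,k)$ does not depend on $k\in\{r,\dots,n\}$. Then $\varphi(n,k)=(k-c)/(n-c+s)$ for $r\le k\le n<N$, where $s>0$ and $c\in[0,r)$ are given by (8).*

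**Proof** Eq. (3) shows that $\varphi(r,r)\ge\varphi(r+1,r)>0$. It can be rewritten as
$$\varphi(n,k)\,[1-\varphi(n+1,k+1)]=[1-\varphi(n,k)]\,\varphi(n+1,k).\tag{17}$$
For $n\ge r+1$ we have $\varphi(n+1,r+1)<1$ by (10). Induction using (17) with $k=r$ then gives $\varphi(n,r)>0$ for all $n\ge r$. A second induction, using (17) with $k=n$, gives $\varphi(n,n)<1$. Statement 1 follows by monotonicity.

For statement 2, dividing (3) by $\varphi(n,k)$ gives
$$\varphi(n+1,k+1)-\varphi(n+1,k)=1-\kappa_n\qquad(r\le k\le n).\tag{18}$$
By (10), $h:=1-\kappa_r\ge\varphi(r+1,r)/r>0$. Define
$$c=r-\frac{\varphi(r+1,r)}h\in[0,r),\qquad s=\frac{1-\varphi(r+1,r+1)}h>0.$$
Then $1/h=r+1-c+s$, so the claimed formula holds for $n=r+1$. It holds for $n=r$ because $\varphi(r,r)=\varphi(r+1,r)/(1-h)$, and this also yields (8).

If the formula holds for some $n$ with $r+1\le n\le N-2$, then (18) with $k=r$ reads $\kappa_n/(n-c+s)=1-\kappa_n$. So $\kappa_n=(n-c+s)/(n+1-c+s)$. This gives the formula at size $n+1$ for $k\le n$, and (18) gives it for $k=n+1$. □

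**Proof of Theorem 2** Statement 2 implies statement 1 by Theorem 1. Assume statement 1, so that $1\le r\le N-3$. Samples of size less than $N$ have positive probability under the laws in Definition 1, so $\varphi(n,n)<1$ for $n\le N-2$. With Lemma 8 and (17), this gives
$$\varphi(k,k)=0\ \text{ for }k<r,\qquad\varphi(r,r)<1,\qquad\varphi(r+1,r)>0.\tag{19}$$
We prove the conclusion for *every reversible and representation insensitive system that satisfies (2) and (19) with $1\le r\le N-3$*. By Lemma 9 this is enough.

*Step 1: the lower probability function.* By (3), $\varphi(n,k)=0$ for $k<r$. Let $r\le a<n\le N-2$, and take $p$ from Lemma 10. By Lemma 11.1, both $p_2=\varphi(n,a)$ and $p_0=1-\varphi(n,a+1)$ are positive. So $p^0$ and $p^2$ are optimal for $f_0$ and $f_1$, by Lemma 9.2. The equation $p_2p^2_0=p_0p^0_2$ becomes
$$\varphi(n,a)\,[1-\varphi(n+1,a+2)]=[1-\varphi(n,a+1)]\,\varphi(n+1,a).$$
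Comparing this with (17) for $k=a+1$ gives
$$\frac{\varphi(n+1,a)}{\varphi(n,a)}=\frac{\varphi(n+1,a+1)}{\varphi(n,a+1)}.$$
Hence Lemma 11.2 applies. For $n\ge r$ and $y_1\ge\dots\ge y_n\ge0$, inequality (11) now reads
$$L_n(y)\ge\frac{(r-c)y_r+y_{r+1}+\dots+y_n}{n-c+s}.\tag{20}$$
By Lemma 8, it remains to prove that equality holds in (20) and that $c\ge r-1$.

*Step 2: the case $r=1$.* We already know that $c\ge0$, and equality is clear for $n=1$. We claim that for $2\le n<N$, some $p\in M((0,n-1,1))$ is optimal for both $f_0$ and $f_1$. For $n=2$ this is Lemma 10, which applies because $N\ge4$. If $p$ has this property at size $n\le N-2$, then $p_1=\varphi(n,n)-\varphi(n,1)>0$. By Lemma 9.2, $p^1$ has the property at size $n+1$. This proves the claim.

Let $\bar y$ be the mean of $y_2,\dots,y_n$. Averaging, and then using this $p$, we find
$$L_n(y)\le L_n\big(y_1,\bar y^{[n-1]}\big)\le(y_1-\bar y)\varphi(n,1)+\bar y\,\varphi(n,n)=\frac{(1-c)y_1+(n-1)\bar y}{n-c+s}.$$
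So equality holds in (20).

*Step 3: the case $r\ge2$.* We reduce it to Step 2. Put $j=r-1$, and adjoin a new category $*$ to each $\mathcal X$. For $m$ of size $n<N-j$, let
$$M'(m)=\{p\in M(m+je_*):p_*=0\}.$$
This compact convex set is non-empty because $\varphi(n+j,j)=0$. Its lower envelope $\underline P'(\cdot|m)$ on the gambles on $\mathcal X$ defines a coherent system for $N-j\ge4$ observations. We mark all objects belonging to this system with a prime.

Let $f^B$ extend $f$ by the value $B\ge0$ at $*$. Then
$$\underline P(f^B|m+je_*)\uparrow\underline P'(f|m)\quad\text{as }B\to\infty.\tag{21}$$
Indeed, the left-hand side is non-decreasing and bounded by the right-hand side. Mass functions that are optimal for $f^B$ therefore have $p_*\to0$, and any of their limit points lies in $M'(m)$ and gives the reverse inequality.

We check that the new system satisfies the assumptions of Step 2.

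- It is representation insensitive, by (21).
- It is reversible: if $p_*=0$, then (14) gives $p^z_*=0$ whenever $p_z>0$, and the other $p^z$ can be chosen freely in $M'(m+e_z)$.
- It satisfies (2). By (15), $\underline P'(f|m)\ge\underline P'(T'f|m)$. Conversely, for every $p\in M'(m)$,
$$\underline P(f^B|m+je_*)=\underline P(Tf^B|m+je_*)\le p(Tf^B)\le p(T'f).$$
Now let $B\to\infty$ and minimize over $p$.
- It satisfies (19) with $r$ replaced by $1$. To see this, apply Lemma 10 to the original system with $a=j$ and $n\in\{r,r+1\}$, taking category $2$ as $*$. This gives $\varphi'(1,1)=\varphi(r,r)$ and $\varphi'(2,1)=\varphi(r+1,r)$.

By Step 2 the new system is trimmed, and by (8) its parameters are $s'=s$ and $c'=c-j$. In particular $c\ge r-1$. Finally, monotonicity and (21) give
$$L_n(y)\le\lim_{B\to\infty}L_n\big(B^{[j]},y_r,\dots,y_n\big)=L'_{n-j}(y_r,\dots,y_n),$$
and the last expression is the right-hand side of (20). □

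**Proof of Corollary 3** The IDMM has all the stated properties. Conversely, (3) gives $\varphi(1,1)\ge\varphi(2,1)>0$, so Theorem 2 applies with $r=1$. The remaining condition reads $2-c=2(1-c)$, so $c=0$. □

**Proof of Proposition 4** A system of the form (9) is coherent. The symmetry of $W$ makes it representation insensitive, and the bounds on $w_i/w_1$ give $\varphi(n,1)>0$. To verify (4), order the sample so that the $m_A$ observations in $A$ come first. Since $\mu\ge\min f|_A$, the gambles $I_A[f-\mu]$ and $f|_A-\mu$ have the same minimum, and hence the same numerators in (9). For $f|_A-\mu$, the quotients are non-negative with infimum zero. This remains true for $I_A[f-\mu]$, whose denominators are at least as large.

Conversely, consider a coherent, representation insensitive and specific system. For $1\le n<N$, let $K_n$ be the credal set on $\{0,\dots,n\}$ given $(1,\dots,n)$. It is symmetric in the positive indices, and its elements satisfy $w_i\ge\varphi(n,1)>0$ for $i\ge1$. By Lemma 8,
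$$\underline P(f|m)=\min_{w\in K_n}\Big(w_0\min f+\sum_{i=1}^nw_if(x_i)\Big).$$
For $n\le N-2$, conditioning the elements of $K_{n+1}$ on $\{0,\dots,n\}$ produces a compact convex set. By (4) it has the same lower envelope as $K_n$, so it equals $K_n$.

Let $W$ consist of the sequences such that $(w_0,\dots,w_n)$ is a positive multiple of an element of $K_n$ for each $1\le n<N$. By the previous paragraph, every element of every $K_n$ extends to such a sequence. So (9) holds. The symmetry of $W$ and the bounds on $w_i/w_1$ follow from the properties of the $K_n$ just established. □

**Proof of Theorem 5** *Statement 1.* Trimmed systems are 2-monotone by Theorem 1. Conversely, assume 2-monotonicity, so that equality holds in (11). For $1\le n\le N-2$, applying (4) to $\{0,\dots,n\}\subset\{0,\dots,n+1\}$ gives
$$L_{n+1}\big(y,L_n(y)\big)=L_n(y).\tag{22}$$
(For aggregation operators, this equation is known as self-identity [13].) Taking $y=(1^{[k]},0^{[n-k]})$ yields (3). So Lemma 11.1 applies with $r=1$.

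Let $2\le k\le n$, and put
$$\begin{aligned}h&=\varphi(n,k)-\varphi(n,k-1)<1,\\h_1&=\varphi(n+1,k)-\varphi(n+1,k-1),\\h_2&=\varphi(n+1,k+1)-\varphi(n+1,k).\end{aligned}$$
For $y=(1^{[k-1]},t,0^{[n-k]})$ we have $\mu:=L_n(y)=\varphi(n,k-1)+ht$, and (22) becomes
$$\mu=\varphi(n+1,k-1)+h_1\max\{t,\mu\}+h_2\min\{t,\mu\}.$$
Here $\mu>t$ near $t=0$, and $\mu<t$ near $t=1$. Comparing slopes gives $h=h_1h+h_2$ and $h=h_1+h_2h$, so $h_1=h_2$. By (3), this says that
$$\frac{\varphi(n+1,k-1)}{\varphi(n,k-1)}=\frac{\varphi(n+1,k)}{\varphi(n,k)}.$$
Lemma 11.2 now gives (6) with $0\le c<1$. Equality in (11), together with Lemma 8, gives (5).

*Statement 2.* The IDMM has the stated values of $\varphi(n,1)$. Conversely, assume these values, and use the sets $K_n$ from the previous proof. Every $w\in K_n$ has $w_i\ge1/(n+s)$ for $i\ge1$, so $L_n(y)\ge\sum_iy_i/(n+s)$. The element $(s,1)/(1+s)$ of $K_1$ arises by conditioning from some $w\in K_n$, which thus has $w_0=sw_1\ge s/(n+s)$. Since the entries of $w$ sum to one, $w=(s,1,\dots,1)/(n+s)$. Hence $L_n(y)=\sum_iy_i/(n+s)$. □

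**Proof of Proposition 7** *Statement 1.* A lower envelope of finitely many trimmed systems with $c<1$ is regularly exchangeable and representation insensitive. It is specific by Proposition 4, on taking the union of the sets $W$. For the envelope of the systems with $(s,c)=(\frac34,0)$ and $(\frac14,\frac12)$,
$$L_2(1,t)=\min\Big\{\frac{4+4t}{11},\frac{2+4t}7\Big\}.$$
This function has a kink at $t=\frac38$, where its value is $\frac12$. So the envelope is not 2-monotone.

Now let $N$ be finite, and add the system with parameters $(\frac12+\eta,\frac14)$ to the envelope. For $\eta>0$ this lowers $L_2(1,\frac38)$ to $\frac98/(\frac94+\eta)$. For $\eta=0$ and $k\ge1$, the added system has lower probability $(k-\frac14)/(n+\frac14)$. This is the mediant of $k/(n+\frac34)$ and $(k-\frac12)/(n-\frac14)$. These two fractions differ, because $k\ne\frac n2+\frac38$, so the mediant strictly exceeds their minimum. There are finitely many pairs $(n,k)$, so $\varphi$ is unchanged for small $\eta>0$.

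*Statement 2.* Define a coherent and representation insensitive system by (12), with $L_0=0$, $L_1(y)=y/2$ and
$$L_2(y_1,y_2)=\min\Big\{\frac{y_1+3y_2}4,\ \frac{3y_1+y_2}4,\ \frac{3(y_1+y_2)}8\Big\}.$$
It is not trimmed, since $L_2(1,t)$ is not affine on $[0,1]$. Identity (2) is clear at size $0$. At size $1$, with $\min f=0$ and observed value $y$, it reads $\frac y2=\frac y4+\frac12(\frac{3y}4-\frac y4)$.

For regular exchangeability, let $|\mathcal X|\ge2$. The symmetric non-negative arrays $q$ on $\mathcal X^3$ whose predictions, wherever defined, lie in the credal sets form a convex cone. Direct inspection shows that it contains the following arrays, in which entries not obtained by permuting the listed ones are zero:

- $q(aaa)=1$, for any $a$;
- $q(aaa)=3$, $q(aab)=1$, $q(abb)=3$, $q(bbb)=9$, for any $a\ne b$;
- $q(abz)=2$, $q(uuv)=3$, $q(uuu)=18$ for all distinct $u,v\in\{a,b,z\}$, for any distinct $a,b,z$.

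The first array predicts $a$ with certainty. On $(a,b)$, the second predicts $(\frac12,\frac12)$ after $a$, $(\frac34,\frac14)$ after $aa$, and $(\frac14,\frac34)$ after $ab$. The third predicts $(\frac38,\frac38,\frac14)$ on $(a,b,z)$ after $ab$. Between them they attain every lower prevision of the system. Adding an arbitrarily small multiple of the sum of all these arrays makes the probability of every pair positive. This proves regular exchangeability.

*Statement 3.* Fix $s>0$, and take $\varepsilon_n=n/(n+s_n)$, where $s_n=s$ for $n\le N-2$ and $s_{N-1}=s+\eta$. For $\eta>0$ this violates (3) at $n=N-2$. We show that the system is regularly exchangeable for small $\eta$. Its credal sets are given by $p_w\ge m_w/(n+s_n)$, $w\in\mathcal X$.

Consider a strictly positive exchangeable law on $\{0,1\}^N$, and let $\pi(n,a)$ be its probability of success after $a$ successes in $n$ trials. The numbers $\pi(N-1,a)\in(0,1)$ can be chosen freely, since they only fix the ratios between the probabilities of sequences with $a+1$ and with $a$ successes. The others follow from
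$$\pi(n,a)=\frac{\pi(n+1,a)}{1-\pi(n+1,a+1)+\pi(n+1,a)}.$$
This expression is continuous and strictly increasing in both arguments. For $a\ge1$, the recursion is solved by $a/(n+\sigma)$ for any $\sigma>0$.

Fix $a_0\in\{1,\dots,N-1\}$ and $s'\in[s,s+\eta)$. Choose $\pi(N-1,a_0)=a_0/(N-1+s')$, and $\pi(N-1,a)=a/(N-1+s/2)$ for the other $a\ge1$. For $n\le N-2$, each $\pi(n,a)$ with $a\ge1$ depends on at least two of these values. By strict monotonicity and continuity, there is therefore an $\eta>0$, depending only on $N$ and $s$, such that for all such $a_0$ and $s'$,
$$\frac a{n+s_n}<\pi(n,a)<\frac an\qquad(1\le a\le n<N).$$
Choose $\pi(N-1,0)$ so small that $\pi(n,0)\le s_n/(n+s_n)$ for all $n$.

Given $\mathcal X$ with $d\ge2$ elements and $z\in\mathcal X$, let a failure stand for $z$. Assign the successes to the other categories by an independent Pólya urn with initial weight $\gamma$ per category. The resulting law is exchangeable and strictly positive. With $a=n-m_z$, it predicts
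$$p_z=1-\pi(n,a),\qquad p_w=\pi(n,a)\frac{m_w+\gamma}{a+(d-1)\gamma}\quad(w\ne z).$$
For small $\gamma>0$, all these predictions lie in the credal sets. Let $\gamma\to0$ and then $s'\to s+\eta$. At any $m$ of size $N-1$ with $a=a_0$, the prediction tends to $(m+(s+\eta)e_z)/(N-1+s+\eta)$, which is optimal for every gamble minimized at $z$.

In the remaining cases, either $n\le N-2$ or all observations equal the minimizer $z$. The system then agrees with the IDMM with parameter $s$, which dominates it everywhere and is regularly exchangeable. Adding the laws that generate this IDMM completes the required set of laws. □
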